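# A Myhill–Nerode Dichotomy for Greybox Learning with Labelled Letters and End Markers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In greybox learning, an automaton has to be correct only on a known set of consistent words, the *context*. We prove a dichotomy over all contexts, regular or not, in the setting where words carry end markers and each letter may come in arbitrarily many labelled copies. A context is *tame* if its Hankel matrix is totally balanced and any two of its words can be spliced at a common letter in at least one direction.

For tame contexts, the minimum number of states equals the maximum number of pairwise distinguishable prefixes. A minimum DFA is learnable in polynomial time, with a polynomial that does not depend on the context. This half needs neither markers nor labels.

For every other context, the equality fails by some constant factor greater than one, and the minimum is NP-hard to approximate within that factor. If membership in the context is in P, no polynomial-time learner keeps its hypotheses within that factor unless P = NP. For regular contexts, we show that this complexity assumption is necessary.

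## 1 Introduction

Active learning builds a finite-state model of a system by asking questions about its behaviour. For regular languages it rests on the Myhill–Nerode theorem: the smallest DFA has as many states as there are pairwise distinguishable prefixes. Angluin's algorithm $L^*$ [3] finds this DFA in polynomial time.

In many applications, certain inputs are known to be impossible. They may contradict the progress of time, overdraw a resource, or violate a protocol. A model may treat such inputs arbitrarily, and can then be much smaller. *Greybox learning* [1] seeks to exploit this freedom. Given a set $D$ of consistent words and an unknown language $L\subseteq D$, it looks for a smallest DFA $C$ with

$$L(C)\cap D=L. \tag{1}$$

Majumdar, Mukherjee and Raskin [19] apply this idea to event-recording automata, where $D$ is the set of consistent region words. Their result has the minimum number of states for the given maximal constant, but they obtain no polynomial bound on the cost. Their intermediate three-valued automaton may encode the region automaton, and the result is extracted by solving a problem that is NP-hard in general. They conclude by suggesting that the framework suits other classes of languages with an equation like (1).

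This leads to the question studied here. For which $D$ can a minimum solution of (1) be learned efficiently, without paying for an automaton for $D$?

**Technical contribution.** The answer is given by two forbidden patterns.

- A *crossing* consists of a letter $a$ and words with $uax,\,vay\in D$ and $uay,\,vax\notin D$.
- A *cycle* consists of words $u_1,\dots,u_k,z_1,\dots,z_k$, with $k\ge3$, such that $u_iz_j\in D$ exactly when $j\in\{i,i+1\}$ modulo $k$.

We call $D$ *tame* if it has neither pattern.

First, we give a single learning algorithm for all tame $D$ (Theorem 10). If the minimum DFA has $n$ states over $\Sigma$, the algorithm asks $O(n^2|\Sigma|^2)$ equivalence queries, each with at most $n$ states. Its running time is polynomial in $n$, $|\Sigma|$ and the length of the counterexamples. It accesses $D$ only by testing single words, so $D$ need not be regular. Its analysis also proves the Myhill–Nerode equality for tame $D$.

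Second, we show that one occurrence of either pattern, made of nonempty words, destroys this equality and makes minimization NP-hard to approximate. For this we fix a language $R$ over an alphabet of operations and let arbitrarily many input letters carry the same operation. This is analogous to a visibly pushdown alphabet with many call letters. When words carry end markers, the two results cover every $R$ (Theorem 6).

Third, we show that for fixed regular $R$ the obstacle to approximation is purely computational. For every $\delta>0$, polynomially many queries suffice, with all hypotheses within a factor $1+\delta$ of the minimum (Theorem 14).

**Related works.** Chen et al. [7] learn a minimum separating DFA through a three-valued automaton, and [19] adapts their method. Other learners for teachers with "don't care" answers use constraint solvers [1, 16, 21]. Stan, Pommellet and Jacquot [26] extend the counterexample analysis of Rivest and Schapire [25] to such teachers. Our analysis also uses the hybrid words of [25]. When a hybrid leaves $D$, we replace an access word by one with more consistent continuations.

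Minimization is NP-hard when the set of relevant words is part of the input [15, 24]. Our lower bounds hold for each fixed context that is not tame. Don't-care sets for $\omega$-automata are studied in [17].

The closest positive results concern particular tame languages. For $D=\Sigma^{\le \ell}$ one obtains cover automata, which can be minimized [6] and learned [14] in polynomial time. For $D=\Sigma^{\ge \ell}$ one obtains minimization up to errors on short words [11].

McCluskey [20] and Tomescu [27] consider machines whose only restriction is which input may directly follow which. They reduce minimization of these machines to graph colouring, and the absence of crossings generalizes their hypothesis. To our knowledge, no classification of all contexts was known.

## 2 Preliminaries and notations

**DFA and targets.** All DFAs are total, and the size of a DFA is its number of states. The empty word is $\varepsilon$. The *residual* of $D\subseteq\Sigma^*$ by $u$ is $u^{-1}D=\{z\mid uz\in D\}$.

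A *target* is a function $f:\Sigma^*\to\{0,1,?\}$. Its *care set* is $D=\{w\mid f(w)\neq{?}\}$. A DFA *realizes* $f$ if it accepts all words of value $1$ and rejects all words of value $0$. We write $\mathsf{opt}(f)$ for the least size of such a DFA, or $\infty$ if there is none.

**Apartness.** Words $u,v$ are *apart* if $\{f(uz),f(vz)\}=\{0,1\}$ for some $z$. The *index* $\mathsf{ind}(f)$ is the supremum of the sizes of sets of pairwise apart words. Apart words reach different states in any DFA realizing $f$, so

$$\mathsf{ind}(f)\le\mathsf{opt}(f).$$

For $D=\Sigma^*$, the Myhill–Nerode theorem says that equality holds.

**Contexts and labellings.** A *context* is any language $R$ over a finite alphabet $\Gamma$. It is *delimited* if $R\subseteq{\triangleright}\,(\Gamma\setminus\{\triangleright,\triangleleft\})^*\,{\triangleleft}$ for two distinct letters $\triangleright,\triangleleft\in\Gamma$.

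A *labelling* is a map $h$ from a finite alphabet $\Sigma$ onto $\Gamma$, extended to words letter by letter. Every letter, including a marker, may have several preimages. An *$R$-target* is a target whose care set is $h^{-1}(R)$ for some labelling $h$. A labelling and a DFA over $\Sigma$ specify a unique $R$-target that this DFA realizes.

**Totally balanced matrices.** A $0/1$ matrix is *totally balanced* if it has no rows $r_1,\dots,r_k$ and columns $c_1,\dots,c_k$, with $k\ge3$, such that entry $(r_i,c_j)$ is $1$ exactly when $j\in\{i,i+1\}$ modulo $k$.

**Lemma 1** ([12, 18]). *The rows and columns of a finite totally balanced matrix can be ordered in polynomial time so that no two rows and two columns form the submatrix $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$.*

**Two gap problems.** Our reductions start from the following results.

**Lemma 2** ([10] and [23], respectively). *There is $\gamma\in(0,\frac12)$ for which both of these problems are NP-hard.*

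1. *Given a $5$-regular graph on $n$ vertices, distinguish the case where it is $3$-colourable from the case where every $3$-colouring has more than $\gamma n$ monochromatic edges.*
2. *Given disjoint sets $W_0,W_1,W_2$ of size $q$ and $O(q)$ triples in $W_0\times W_1\times W_2$, distinguish the case where $q$ of the triples are pairwise disjoint from the case where every set of pairwise disjoint triples has size less than $(1-\gamma)q$.*

Taking disjoint copies preserves both promises, so we may assume that instances are large.

## 3 Greybox learning framework

### 3.1 The learning protocol

A Teacher holds a target $f$. The Student may ask two kinds of queries.

**Membership queries:** given $w$, the answer is $f(w)$. In the greybox setting the Student knows the context and the labelling, and can supply the answer "?" by a consistency check. We count this check as part of the query.

**Equivalence queries:** given a DFA $C$, called a *hypothesis*, the answer is Yes if $C$ realizes $f$. Otherwise it is a word of the care set on which $C$ is wrong. Two inclusion queries in the sense of [19] simulate one such query.

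An *$\alpha$-learner* for a class of targets is a Student with two properties on every target $f$ of the class with finite $\mathsf{opt}(f)$. It eventually receives Yes, and all its hypotheses have at most $\alpha\cdot\mathsf{opt}(f)$ states.

A learner runs in *polynomial time* if, at every moment, the time used is polynomial in $\mathsf{opt}(f)$, $|\Sigma|$ and the length $m$ of the longest counterexample so far. Thus $L^*$ is a polynomial-time $1$-learner for $D=\Sigma^*$.

### 3.2 Tame languages

**Definition 3** (Tameness). *A language $D\subseteq\Sigma^*$ is* tame *if:*

- **(T1)** *for every letter $a$, the residuals $(ua)^{-1}D$, for $u\in\Sigma^*$, are totally ordered by inclusion;*
- **(T2)** *its Hankel matrix, whose entry $(u,z)$ is $1$ exactly when $uz\in D$, is totally balanced.*

Condition (T1) says that there is no crossing, and (T2) that there is no cycle.

**Example 4.** A language is tame if all its residuals are totally ordered. This covers $\Sigma^{\le \ell}$ and $\Sigma^{\ge \ell}$. It also covers *energy constraints*, where letters have integer weights and every prefix must have nonnegative total weight. These languages are in general not regular.

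Requiring the total weight to return to zero destroys tameness. With letters $p,m$ of weights $+1,-1$, a crossing is given by $u=p$, $v=pp$, $a=p$, $x=mm$, $y=mmm$. The same words form a crossing for the language of all words of even length.

Next, let $D$ be the set of walks in a directed graph with vertex set $\Sigma$. A nonempty residual of a nonempty word depends only on its last letter, so (T1) holds. Condition (T2) holds exactly when the adjacency matrix is totally balanced. For instance, "consecutive letters differ by at most one" is tame over $\{1,\dots,k\}$, although it has many incomparable residuals. "No letter is immediately repeated" is not tame over three letters.

**Lemma 5.** *Let $R$ be a context.*

1. *If $R$ is tame, so is $h^{-1}(R)$ for every labelling $h$.*
2. *For new letters $\triangleright,\triangleleft$, the language $R$ is tame if and only if ${\triangleright}R{\triangleleft}$ is.*
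3. *Given a DFA for $R$, tameness is decidable in polynomial time.*

*Proof.* 1. The map $h$ sends crossings to crossings and cycles to cycles.

2. Apart from zero rows and columns, the Hankel matrix of ${\triangleright}R{\triangleleft}$ has three diagonal blocks: a single row, the Hankel matrix of $R$, and a single column. Every cycle lies in the middle block. Words ending with a given marker have at most one nonempty residual, and (T1) is unchanged for the other letters.

3. Condition (T1) amounts to inclusion tests between reachable states. For (T2), take one row for each reachable state. Call a row *simple* if the supports of the columns having a $1$ in that row are totally ordered by inclusion.

A simple row lies on no cycle. Conversely, the first row in the ordering of Lemma 1 is simple. Hence (T2) holds if and only if repeatedly deleting a simple row exhausts the rows.

A row $p$ is not simple exactly when there are remaining rows $p',p''$ such that some word is accepted from $p,p'$ but not $p''$, and another from $p,p''$ but not $p'$. This is a reachability test in a product of three copies of the DFA. ∎

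### 3.3 The dichotomy

**Theorem 6.** *Let $R$ be a delimited context.*

1. *If $R$ is tame, then $\mathsf{opt}(f)=\mathsf{ind}(f)$ for every $R$-target $f$, and $R$-targets have a polynomial-time $1$-learner.*
2. *If $R$ is not tame, there is $\delta>0$ such that:*
   - *(a) there are $R$-targets with arbitrarily large finite $\mathsf{opt}(f)$ and $\mathsf{opt}(f)\ge(1+\delta)\,\mathsf{ind}(f)$;*
   - *(b) given a labelling and a DFA specifying an $R$-target $f$, it is NP-hard to approximate $\mathsf{opt}(f)$ within a factor $1+\delta$;*
   - *(c) if $R\in\mathrm P$, then $R$-targets have no polynomial-time $(1+\delta)$-learner unless $\mathrm P=\mathrm{NP}$.*

Section 4 proves the first statement and Section 5 the second.

## 4 The $L^{?}$ algorithm

Fix a target $f$ with a tame care set $D$ and finite index $n=\mathsf{ind}(f)$. We do not assume that any DFA realizes $f$.

The algorithm keeps a set of prefixes and partitions them optimally into classes, using (T2). It then turns the classes into a DFA and repairs its data after each counterexample, using (T1).

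### 4.1 Partitioning a table

A *table* is a finite matrix over $\{0,1,?\}$. We view each row as a partial function from columns to $\{0,1\}$. Two partial functions *conflict* if they differ at a point where both are defined. The *support* of the table is the $0/1$ matrix marking the defined entries.

**Lemma 7.** *Suppose that a table has totally balanced support, and let $\omega$ be the largest number of pairwise conflicting rows. Then the rows can be partitioned in polynomial time into $\omega$ classes without internal conflicts.*

*Proof.* Apply Lemma 1 to the support and reverse the order of the rows. The resulting rows $\rho_1,\dots,\rho_s$ satisfy:

> $(*)$ If $i\le i'$ and both $\rho_i$ and $\rho_{i'}$ are defined at column $j$, then $\rho_i$ is defined at every later column at which $\rho_{i'}$ is defined.

Append a last column filled with $0$. This preserves $(*)$ and creates no conflict.

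If $\rho_i$ is defined at $j$, its *tail from $j$* is the set of columns $j'\ge j$ at which it is defined. We identify a class with the union of its rows, which is again a partial function. Suppose that a class consists of rows of index at most $i$ and is defined at the first column of a tail of $\rho_i$. By $(*)$, it is defined on that whole tail.

Process the rows in order. Among the classes that do not conflict with $\rho_i$, add $\rho_i$ to one that is defined on the longest tail of $\rho_i$. If every class conflicts with $\rho_i$, open a new class. We prove the following by induction on $i$.

> **Claim.** Let $t$ be a $0/1$ function whose domain is a tail of some $\rho_{i'}$ with $i'\ge i$. If $c$ classes extend $t$ after step $i$, then there are $c$ pairwise conflicting rows that all extend $t$.

**Base case.** For $i=0$ there are no classes.

**Induction step.** Let $X$ be the class receiving $\rho_i$. The induction hypothesis suffices unless $X$ extends $t$ after the step but did not before. Assume this, and let $j$ be the first column of $t$.

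Before the step, $X$ either did not exist or was undefined at $j$. Otherwise it would have been defined on the whole domain of $t$, and would already have extended $t$. Hence $\rho_i$ is defined at $j$. By $(*)$, the domain of $t$ lies in the tail of $\rho_i$ from $j$, so $\rho_i$ extends $t$.

Let $Y$ be one of the $c-1$ other classes extending $t$. It is defined on the tail of $\rho_i$ from $j$, yet was not chosen. Therefore it conflicts with $\rho_i$.

Consider the tails of $\rho_i$ that contain $j$, on which $Y$ is defined, and on which $Y$ differs somewhere from $\rho_i$. Such a tail exists: start it at the earlier of $j$ and a column of conflict. Let $t_Y$ be the restriction of $Y$ to the shortest such tail. Then $t_Y$ extends $t$ and conflicts with $\rho_i$.

Any two different functions $t_Y,t_{Y'}$ conflict. This is clear if their domains agree. If the domain of $t_{Y'}$ is the shorter one, then $t_Y$ agrees with $\rho_i$ on it by minimality, whereas $t_{Y'}$ does not.

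Group the $c-1$ classes by their function $t_Y$, and apply the induction hypothesis to each of these functions with $i'=i$. Each group yields as many pairwise conflicting rows extending its function as it has classes. All these rows, together with $\rho_i$, conflict pairwise and extend $t$. This proves the claim.

Finally, take $i=s$ and let $t$ be $0$ on the appended column. Every class extends $t$, so there are at most $\omega$ classes. No partition can have fewer. ∎

### 4.2 Nodes and tests

A *test* is a pair $(z,b)\in\Sigma^*\times\{0,1\}$. A word $p$ *passes* it if $f(pz)=b$, and *fails* it if $f(pz)=1-b$. If $pz\notin D$, it does neither.

The algorithm maintains a set of *nodes*. Each node $q$ has an access word $\mathsf{acc}(q)$ and a finite set $T(q)$ of tests. Initially there is a single node, the *root*, with access word $\varepsilon$ and no tests. Every later node has a fixed *type* in $\Sigma$. Access words may change, but nodes and tests are never removed. The following invariants hold throughout.

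- **(I1)** The access word of the root is $\varepsilon$. Every other access word ends with the type of its node.
- **(I2)** The word $\mathsf{acc}(q)$ passes all tests in $T(q)$.
- **(I3)** Any two nodes of the same type carry opposite tests $(z,0)$ and $(z,1)$ for some $z$.

Nodes of the same type thus have pairwise apart access words. There are therefore at most

$$N=n|\Sigma|+1$$

nodes.

Let $r$ have type $\sigma$. The pair $(q,r)$ is *refuted* if $(\sigma z,b)\in T(q)$ and $(z,1-b)\in T(r)$ for some $z,b$. A node is *settled* if it has a test with suffix $\varepsilon$. Both properties depend only on the tests, so they survive changes of access words.

### 4.3 Computing a candidate

Let $E$ be the set of suffixes occurring in tests. Fill a table with one row per node, with columns $\{\varepsilon\}\cup\Sigma E$, and with entries $f(\mathsf{acc}(q)z)$. Its support is totally balanced by (T2). Conflicting rows have apart access words, so Lemma 7 partitions the nodes into at most $n$ classes. Write $[q]$ for the class of $q$.

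Consider each class $X$ and letter $\sigma$. By (T1), the sets

$$\{z\in E\mid \mathsf{acc}(q)\sigma z\in D\},\qquad q\in X,$$

are totally ordered by inclusion. Choose $q^*\in X$ with the largest set, and put $p=\mathsf{acc}(q^*)\sigma$.

- If there is a node $r$ of type $\sigma$ none of whose tests is failed by $p$, set $\mathsf{next}(X,\sigma)=r$.
- Otherwise create a node of type $\sigma$ with access word $p$. For each older node of type $\sigma$, choose a test $(z,b)$ of that node that $p$ fails, and give the new node the test $(z,1-b)$. This preserves the invariants. Restart the construction of the table.

Once $\mathsf{next}$ is defined everywhere, form the candidate $C$. Its states are the classes, and its initial state is the class of the root. The letter $\sigma$ leads from $X$ to $[\mathsf{next}(X,\sigma)]$. A class is accepting if one of its rows has a $1$ in column $\varepsilon$.

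**Lemma 8.** *When $C$ is formed, no pair $(q,\mathsf{next}([q],\sigma))$ is refuted. Moreover, if $(\varepsilon,b)\in T(q)$, then $[q]$ is accepting if and only if $b=1$.*

*Proof.* Let $r=\mathsf{next}([q],\sigma)$, and suppose that $(\sigma z,b)\in T(q)$ and $(z,1-b)\in T(r)$. Then $z\in E$, and $f(\mathsf{acc}(q)\sigma z)=b$ by (I2). The choice of $q^*$ gives $pz\in D$. The rows of $q$ and $q^*$ do not conflict at column $\sigma z$, so $f(pz)=b$. Thus $p$ fails a test of $r$, a contradiction.

The second statement follows from (I2) and the absence of conflicts at column $\varepsilon$. ∎

### 4.4 Checking the candidate

The Student submits $C$ and stops if the answer is Yes. Otherwise let $w=\sigma_1\cdots\sigma_l$ be the counterexample, and put $b=f(w)$. Let $q_0$ be the root, and define

$$q_i=\mathsf{next}([q_{i-1}],\sigma_i),\qquad w_i=\sigma_{i+1}\cdots\sigma_l.$$

Thus $[q_0],\dots,[q_l]$ is the run of $C$ on $w$.

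The Student scans $i=1,\dots,l$. At the start of step $i$, the word $p=\mathsf{acc}(q_{i-1})\sigma_i$ satisfies $f(pw_i)=b$. For $i=1$ this holds by (I1). The Student queries $f(\mathsf{acc}(q_i)w_i)$.

**Case 1: the answer is $b$.** Continue.

**Case 2: the answer is $1-b$.** Add $(\sigma_iw_i,b)$ to $T(q_{i-1})$ and $(w_i,1-b)$ to $T(q_i)$. End the scan.

**Case 3: the answer is "?".** Both $p$ and $\mathsf{acc}(q_i)$ end with $\sigma_i$, and $w_i$ lies only in the residual of $p$. By (T1),

$$\mathsf{acc}(q_i)^{-1}D\subseteq p^{-1}D.$$

So $p$ either passes or fails each test of $q_i$. If it fails a test $(z,c)$, add $(\sigma_iz,1-c)$ to $T(q_{i-1})$ and end the scan. If it passes them all, set $\mathsf{acc}(q_i):=p$ and continue.

Whenever the scan continues past step $i$, we have $f(\mathsf{acc}(q_i)w_i)=b$, as the next step requires. If it continues past all $l$ steps, the Student adds $(\varepsilon,b)$ to $T(q_l)$. In every case, it then computes a new candidate.

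**Lemma 9.** *A scan preserves the invariants. It either refutes a new pair or settles a new node.*

*Proof.* Each added test is passed by the current access word of its node. A replacement access word ends with the right letter and passes all tests of its node. The root is never a value of $\mathsf{next}$, so its access word is never replaced. Hence (I1)–(I3) are preserved, also when $q_{i-1}=q_i$.

A scan that ends at step $i$ refutes $(q_{i-1},q_i)$. By Lemma 8, this pair was not refuted before.

A complete scan settles $q_l$. Suppose that $q_l$ already had a test $(\varepsilon,c)$. Its current access word has value $b$, so $c=b$ by (I2). By Lemma 8, $C$ would then be correct on $w$, a contradiction. ∎

### 4.5 Correctness of the $L^{?}$ algorithm

**Theorem 10.** *Every target $f$ with a tame care set satisfies $\mathsf{opt}(f)=\mathsf{ind}(f)$. If this number is $n<\infty$, then:*

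1. *$L^{?}$ terminates after at most $(n|\Sigma|+1)^2+1$ equivalence queries;*
2. *all its hypotheses have at most $n$ states, and the last one realizes $f$;*
3. *its running time is bounded by a polynomial in $n$, $|\Sigma|$ and $m$ that does not depend on the care set.*

*Proof.* If the index is infinite, so is $\mathsf{opt}(f)$. Let the index be $n<\infty$.

At most $N(N-1)$ pairs can be refuted and at most $N$ nodes can be settled. By Lemma 9, there are at most $N^2$ counterexamples. The construction of a table is restarted at most $N-1$ times in total. So the algorithm receives Yes for a DFA with at most $n$ states, which gives $\mathsf{opt}(f)\le\mathsf{ind}(f)$.

Creating a node adds no suffix to $E$, and a scan adds at most two. Hence $|E|\le2N^2$. A new suffix is either a suffix of a counterexample or one letter longer than an old suffix, so all suffixes have length at most $m+N^2$.

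The maximum length of an access word grows by at most one per node creation and by at most $m$ per scan. It is therefore at most $N+mN^2$. There are at most $N^2+N$ tables, each of polynomial size and processed in polynomial time. ∎

The algorithm uses $D$ only through the answers "?". It therefore also works when the care set is unknown and merely promised to be tame.

## 5 Contexts that are not tame

In Sections 5.1 and 5.2 we fix a context $R$ with a crossing or a cycle whose words are all nonempty. Constants hidden in $O(1)$ depend only on this pattern. Let $\ell$ be twice its total length.

**Copies.** The alphabet $\Sigma$ consists of $\Gamma$, on which $h$ is the identity, and of new letters. The *shape* of a word is its image under $h$.

A *copy* of a prefix word of the pattern replaces its last letter by a new letter of the same shape. A copy of a suffix word replaces its first letter in this way. A copy of the letter $a$ is a new letter of shape $a$. Each copy has its own new letter.

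**Finite targets.** For a finite set $P\subseteq D=h^{-1}(R)$, let $f_P$ be the $R$-target with value $1$ on $P$ and $0$ on $D\setminus P$. A DFA is *$\ell$-correct* if it is correct on all words of $D$ of length at most $\ell$.

We describe a DFA by saying where each prefix copy leads, where the copies of $a$ lead, and which suffix copies each state accepts. Implementing this takes $O(1)$ further states. A trie reads the prefixes up to their last letters, shared paths read the suffixes after their first letters, and all unspecified transitions go to a rejecting sink. The bounds below remain valid if further letters are added to $\Sigma$.

### 5.1 Crossings

Suppose that $uax,vay\in R$ and $uay,vax\notin R$. The idea is that a state can serve a copy of $u$ and a copy of $v$ at once. Its successors must then serve both as well, and we use this obligation to assign colours to vertices.

Exchanging $(u,x)$ with $(v,y)$ if necessary, we are in one of two cases.

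- **Case A:** at least one of $ux,\ uy,\ uaax,\ vaax$ is in $R$.
- **Case B:** none of $ux,\ uy,\ vx,\ vy,\ uaax,\ vaax,\ uaay,\ vaay$ is in $R$.

Let $G$ be a $5$-regular graph on $n$ vertices, with its edges oriented arbitrarily, and let $r\ge1$. Create $r$ *guests* for each edge. For each guest $j$ and each pair of distinct colours $\alpha,\beta\in\{1,2,3\}$, create a *host* $(j,\alpha,\beta)$. The number of hosts is $H=15rn$.

Below, $u_i$ are copies of $u$, and $v_j,v'$ are copies of $v$. The letters $a_1,a_2,t_i,t_j,b_i$ are copies of $a$. The words $x_0,\dots,x_3$ are copies of $x$, and $y_0,y_p,y'_i$ are copies of $y$. The set $P$ consists of:

- $u_it_ix_0$, $\ u_ia_1x_\alpha$ and $u_ia_2x_\beta$, for each host $i=(j,\alpha,\beta)$;
- $v_jt_jy_0$, $\ v_ja_1y_p$ and $v_ja_2y_q$, for each guest $j$ of an edge $(p,q)$;
- in Case B only, $v'b_iy'_i$ for each host $i$.

Every word of $P$ contains exactly three new letters.

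**Lemma 11.** *The following statements hold.*

1. *$\mathsf{ind}(f_P)\le H+n+O(1)$.*
2. *If $G$ is $3$-colourable, then $\mathsf{opt}(f_P)\le H+n+O(1)$.*
3. *If an $\ell$-correct DFA has at most $H+n+g$ states, where $0\le g\le n$, then $G$ has a $3$-colouring with at most $5g+22n/r$ monochromatic edges.*

*Proof.* 1. The language $P$ has a DFA with one state for each of the words $u_i$, $v_j$ and (in Case B) $v'b_i$, one state for each vertex, and $O(1)$ others. A state of the first kind is reached by its word only.

The continuations into $P$ of these three families of words have shapes $ax$, $ay$ and $y$, respectively. We have $vax,uay\notin R$, and in Case B also $uy,vy,vaax,vaay\notin R$. So words from different families are never apart. Each family has at most $H$ members, and apart words reach different states. The bound follows.

2. Let $\kappa$ be a proper colouring. Take the following states:

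- for each vertex $p$, a state accepting $x_{\kappa(p)}$ and $y_p$;
- five states, accepting $x_0,x_1,x_2,x_3$ and $y_0$, respectively;
- for each host $i$, a state reached by $u_i$, from which $t_i$ leads to the state for $x_0$.

For a guest $j$ of the edge $(p,q)$, let $v_j$ lead to the host $(j,\kappa(p),\kappa(q))$. From this host, $t_j$ leads to the state for $y_0$, and $a_1,a_2$ lead to the vertices $p,q$. From any other host $(j,\alpha,\beta)$, the letters $a_1,a_2$ lead to the states for $x_\alpha,x_\beta$.

This DFA accepts the first two groups of words of $P$. Every other word it accepts has shape $uay$ or $vax$, and so lies outside $D$.

In Case B, add one state reached by $v'$. Let $b_i$ lead from it to host $i$, and let host $i$ also accept $y'_i$. The newly accepted words are the $v'b_iy'_i$ and some words of shapes $uy,vy,vaax,vaay$. None of these four shapes is in $R$.

3. The suffixes $t_ix_0$ show that the $u_i$ reach $H$ distinct states. Likewise, the $v_j$ reach distinct states.

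Call a state an *$(\alpha,p)$-state* if it is reached by both $u_ia_s$ and $v_ja_s$ for some host $i$, guest $j$ and $s\in\{1,2\}$, where $\alpha$ is the $s$-th colour of $i$ and $p$ is the $s$-th endpoint of the edge of $j$. Among $x_1,x_2,x_3$, such a state accepts only $x_\alpha$. Among the words $y_{p'}$ for vertices $p'$, it accepts only $y_p$. The state therefore determines $(\alpha,p)$.

At least $H$ states are not of this kind. In Case B, the words $v'b_i$ reach $H$ distinct states, and these reject every $y_p$. In Case A, suppose that an $(\alpha,p)$-state as above is also reached by some $u_k$. Then the DFA accepts

$$u_kx_\alpha,\qquad u_ky_p,\qquad u_ia_st_kx_0,\qquad v_ja_st_kx_0.$$

These words have two or four new letters, so none is in $P$. One of them is in $D$, contradicting $\ell$-correctness.

Let $\Lambda(p)$ be the set of colours $\alpha$ for which an $(\alpha,p)$-state exists. We have shown that

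$$\sum_p|\Lambda(p)|\le n+g. \tag{2}$$

Call an edge *lost* if none of its guests reaches the same state as a host. At most $n+g\le2n$ guests reach other states, so the number $\lambda$ of lost edges is at most $2n/r$. An edge $(p,q)$ that is not lost has distinct colours $\alpha\in\Lambda(p)$ and $\beta\in\Lambda(q)$.

In particular, at most $2\lambda$ of the sets $\Lambda(p)$ are empty. By (2), at most $g+2\lambda$ of them have two or more elements.

Colour each vertex $p$ from $\Lambda(p)$, or arbitrarily if this set is empty. A monochromatic edge is either lost or has an endpoint with at least two available colours. There are at most $\lambda+5(g+2\lambda)\le5g+22n/r$ such edges. ∎

### 5.2 Cycles

Suppose that $u_iz_j\in R$ exactly when $j\in\{i,i+1\}$, with indices in $\mathbb Z_k$ and $k\ge3$.

A *layered graph* is a directed graph without parallel edges whose vertices are partitioned into sets $V_i$, for $i\in\mathbb Z_k$. Its edges are partitioned into layers $E_i\subseteq V_i\times V_{i+1}$, all of the same size $M$. A *ring* is a directed cycle of length $k$.

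Take a copy $u_e$ of $u_i$ for each $e\in E_i$, and a copy $z_p$ of $z_i$ for each $p\in V_i$. Put

$$P=\{u_ez_p\mid p\text{ is an endpoint of }e\}.$$

The pattern of the cycle determines when $u_e$ and $u_{e'}$ are apart:

- distinct edges of the same layer are always apart;
- $e\in E_i$ and $e'\in E_{i+1}$ are apart exactly when the head of $e$ is not the tail of $e'$;
- edges of any other two layers are never apart.

**Lemma 12.** *If the edges can be partitioned into rings, then $\mathsf{opt}(f_P)\le M+O(1)$. If an $\ell$-correct DFA has at most $M+g$ states, then there are at least $M-kg$ edge-disjoint rings.*

*Proof.* Given a partition, take one state per ring. Let $u_e$ lead to the ring containing $e$, and let a ring accept $z_p$ for each of its vertices $p$. If $e\in E_i$ and an accepted word $u_ez_p$ lies in $D$, then $p\in V_i\cup V_{i+1}$. So $p$ is an endpoint of $e$, and this DFA realizes $f_P$.

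Conversely, let an $\ell$-correct DFA have $M+g'$ states, with $g'\le g$. The edges of each layer reach $M$ distinct states. Hence at least $M+g'-kg'\ge M-kg$ states are reached by an edge of every layer. The $k$ edges reaching such a state form a ring, since a mismatch of endpoints would be exposed by some $z_p$. Different states give edge-disjoint rings. ∎

Partitioning edges into triangles is NP-complete [13], also for tripartite graphs [8]. We need a version with a gap, and give a direct reduction. Its gadget follows the idea of *absorbers* from the theory of graph decompositions [5].

**Lemma 13.** *From an instance of Lemma 2(2), one can construct in polynomial time a layered graph with $M=\Theta(q)$ and the following properties. If there are $q$ disjoint triples, the edges can be partitioned into rings. If there are $M-t$ edge-disjoint rings, there are at least $q-3t$ disjoint triples.*

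*Proof.* First let $k=3$. Take three vertices $s_0,s_1,s_2\in V_0$. For each element of $W_i$, add a path of length three from $s_i$ to $s_{i+1}$, with new inner vertices in $V_1$ and $V_2$. This graph has no ring. Each triple $\tau$ determines an induced directed cycle $c_0\cdots c_8$, with $c_i\in V_{i\bmod 3}$.

For each $\tau$, add *private* vertices $m_i\in V_{(i+2)\bmod3}$, for $i\in\mathbb Z_9$. They are distinct except that $m_0=m_3=m_6$. Add the $27$ private edges

$$m_i\to m_{i+1},\qquad c_{i+1}\to m_i,\qquad m_i\to c_i.$$

Each layer has $3q$ edges from the paths and nine edges per triple, so $M=\Theta(q)$.

The nine rings $m_i\to m_{i+1}\to c_{i+1}\to m_i$ partition the private edges of $\tau$. Alternatively, take the nine rings $c_i\to c_{i+1}\to m_i\to c_i$ and the three rings formed by the edges $m_i\to m_{i+1}$. These partition the private edges together with the cycle of $\tau$. Given $q$ disjoint triples, use the second partition for them and the first for all others.

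Conversely, take $M-t$ edge-disjoint rings. They leave $3t$ edges uncovered. Each ring contains a private vertex of exactly one triple $\tau$, and then uses only private edges of $\tau$ and edges of its cycle. We call it a ring of $\tau$.

Suppose that all private edges of $\tau$ are covered. The rings of $\tau$ then cover these edges and a subset $F$ of its cycle. In-degree equals out-degree at every vertex, both in a union of edge-disjoint rings and in the set of private edges. The same holds for $F$, so $F$ is empty or the whole cycle. Select $\tau$ in the latter case. The selected triples are pairwise disjoint.

Consider an element of $W_0$ that lies in no selected triple. Either the first edge of its path is uncovered, or that edge lies on a ring of a triple that contains the element and has an uncovered private edge. Different elements of $W_0$ yield different uncovered edges. So at most $3t$ of them are missed.

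For $k>3$, replace each edge from $V_2$ to $V_0$ by its own path through $V_3,\dots,V_{k-1}$. This preserves $M$, the rings and their edge-disjointness. ∎

### 5.3 Proof of the dichotomy

*Proof of Theorem 6.* Statement 1 follows from Lemma 5(1) and Theorem 10.

Let $R$ be delimited and not tame. By the proof of Lemma 5(2), it has a crossing or a cycle whose prefix words start with $\triangleright$ and whose suffix words end with $\triangleleft$. These words are nonempty.

For a crossing, use Lemma 2(1) and Lemma 11 with $r=\lceil44/\gamma\rceil$ and $g=\gamma n/10$. Put $\theta=H+n=(15r+1)n$. For a cycle, use Lemmas 2(2), 12 and 13 with $g=\gamma q/(3k)$, and put $\theta=M$. In both cases there is a constant $\eta>0$ such that:

- on yes-instances, $\mathsf{opt}(f_P)\le\theta+O(1)$;
- on no-instances, every $\ell$-correct DFA has at least $(1+\eta)\theta$ states.

Since instances may be assumed large, (b) follows for every $\delta\le\eta/2$.

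For (c), run a supposed learner on $f_P$. Membership queries can be answered because $R\in\mathrm P$. For an equivalence query, inspect the polynomially many words of length at most $\ell$ and return a counterexample among them. If there is none, stop the simulation.

All counterexamples have bounded length, so the simulation stops in polynomial time. Its last hypothesis is $\ell$-correct and has at most $(1+\delta)\mathsf{opt}(f_P)$ states. The size of this hypothesis separates yes-instances from no-instances.

For (a), we give explicit families.

*Crossings.* Let $G$ be a disjoint union of complete graphs on six vertices. Every $3$-colouring has at least $n/2>\gamma n$ monochromatic edges. Hence $\mathsf{opt}(f_P)\ge(1+\eta)\theta$, while $\mathsf{ind}(f_P)\le\theta+O(1)$ by Lemma 11(1).

*Cycles.* Here $P$ has a DFA with one state per edge and $O(1)$ others. So the index exceeds the largest number of pairwise apart edges by at most $O(1)$.

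If $k=3$, take $t$ disjoint directed cycles of length nine. Two distinct edges are apart unless they are consecutive on a cycle. Thus $\mathsf{ind}(f_P)\le4t+O(1)$ and $\mathsf{opt}(f_P)\ge5t$.

If $k\ge4$, take disjoint directed cycles of length $2k$. Pairwise apart edges lie in two consecutive layers, and these layers split into $M$ pairs that are not apart. Thus $\mathsf{ind}(f_P)\le M+O(1)$. There is no ring, so Lemma 12 gives $\mathsf{opt}(f_P)\ge M+M/k$.

A sufficiently small $\delta>0$ satisfies (a), (b) and (c) together. ∎

For regular $R$, one can check in polynomial time whether a DFA realizes a target specified by a DFA, and find a shortest counterexample. So the Teacher can be simulated. It follows that for every fixed regular delimited $R$, deciding $\mathsf{opt}(f)\le n$ from a labelling, a DFA and $n$ is in P if $R$ is tame, and NP-complete otherwise.

### 5.4 The complexity assumption is necessary

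For regular contexts, Theorem 6(2c) cannot be strengthened to a superpolynomial lower bound on queries. The proof combines closed covers [22] with an averaging argument in the style of Baker [4].

**Theorem 14.** *Fix a regular context $R$ and $\delta>0$. Then $R$-targets have a $(1+\delta)$-learner whose number of queries is polynomial in $\mathsf{opt}(f)$, $|\Sigma|$ and $m$. If $\mathrm P=\mathrm{NP}$, it runs in polynomial time.*

*Proof.* Let $R$ have a DFA with $d$ states. The labelling gives a $d$-state DFA $A$ for the care set. Let $B$ realize $f$ with $n=\mathsf{opt}(f)$ states. For any machine $X$, write $X[w]$ for the state reached on $w$.

Run the standard Moore-machine version of $L^*$ on the function $w\mapsto(f(w),A[w])$. This function has a machine with at most $nd$ states. So $L^*$ makes at most $nd$ conjectures, each with at most $nd$ states. We process a conjecture $G$, which we may assume minimal, as follows.

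First check that on every $w$ the second output of $G$ is $A[w]$, and that the first is "?" exactly when $A$ rejects $w$. A failure gives a counterexample of polynomial length.

Otherwise $G$ defines a target $f'$ with the same care set as $f$. Call two states of $G$ apart if their access words are apart for $f'$. By minimality, distinct states with the same second output are apart. A set of states containing no apart pair therefore has at most $d$ elements.

Define three sets of words.

- $S$ contains a shortest access word for each state of $G$.
- $E$ contains a shortest witness for each apart pair of states.
- $Z$ contains, for any two sets $U,U'$ of at most $d$ states, a shortest word $s$ with $U\cdot s=U'$, if there is one. In particular $\varepsilon\in Z$.

Put $k=\lceil d2^d/\delta\rceil$. Since $d$ and $k$ are constants, $SZ^kE$ consists of polynomially many words of polynomial length. Query them all, and pass any disagreement between $f$ and $f'$ to $L^*$.

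If there is no disagreement, we claim that $\mathsf{opt}(f')\le(1+\delta)n$. For a state $b$ of $B$ and $0\le j\le k$, put

$$U_j(b)=\{G[w]\mid w\in SZ^j,\ B[w]=b\}.$$

These sets increase with $j$. None contains an apart pair, because $B$ realizes $f$ and $f=f'$ on $SZ^kE$. Hence $\sum_b|U_k(b)|\le nd$. So for some $j<k$, at most $nd/k$ states $b$ have $U_j(b)\ne U_{j+1}(b)$. Call these states *growing*.

Let $\mathcal F$ consist of all sets $U_j(b)$, together with all sets $U_j(b)\cdot s$, for $s\in\Sigma^*$, that are contained in no $U_j(b')$. For a set of the second kind, we may choose $s\in Z$. It is then a subset of $U_{j+1}(b\cdot s)$, and $b\cdot s$ must be growing. Thus

$$|\mathcal F|\le n+2^dnd/k\le(1+\delta)n.$$

Some member of $\mathcal F$ contains $G[\varepsilon]$. For each $U\in\mathcal F$ and letter $\sigma$, some member contains $U\cdot\sigma$. Choosing such members defines a DFA on $\mathcal F$ whose state after $w$ contains $G[w]$. Declare a member accepting if it contains a state with first output $1$. No member contains an apart pair, so this DFA realizes $f'$. This proves the claim.

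Now submit a minimum DFA for $f'$. Any counterexample to it is also a counterexample to $G$, and we pass it to $L^*$. Computing this minimum DFA is an NP search problem for each candidate size. All other steps take polynomial time. ∎

## 6 Application to event-recording automata

We illustrate the criterion on the context of [19]. Let $\Delta$ be a set of events and let $K\ge1$. The clock $x_e$ measures the time since the last occurrence of $e$, or since the start.

A *region letter* consists of an event and one constraint per clock. Each constraint is an integer point in $[0,K]$, an open unit interval between two such points, or $(K,\infty)$. The language $\mathsf{RegL}(\Delta,K)$ consists of the words of region letters satisfied by some timed word.

Total deterministic event-recording automata with constants at most $K$ correspond to DFAs over region letters with the same states. Two of them have the same timed language exactly when they agree on $\mathsf{RegL}(\Delta,K)$ [19].

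**Lemma 15.** *The language $\mathsf{RegL}(\Delta,K)$ is tame if and only if $|\Delta|\le2$.*

*Proof.* With one event, every region word is consistent.

Let $\Delta=\{a,b\}$. After an event one clock is zero, so the last letter determines the clock region. Valuations in the same region allow the same region words [2]. The residual of a nonempty consistent word thus depends only on its last letter, which gives (T1).

Suppose there is a cycle. Each $u_i$ is consistent. Choose a valuation reached after it, and let $d_i$ be its value of $x_a-x_b$. Each $z_j$ is nonempty, since some $u_iz_j$ is inconsistent. Let its first letter require $x_a\in I$ and $x_b\in J$.

The time successors of the chosen valuation are all nonnegative valuations with difference $d_i$. The rest of $z_j$ can follow its first letter, because $z_j$ has a consistent predecessor. So $u_iz_j$ is consistent exactly when $d_i$ lies in the interval $I-J$. The two columns meeting a row with least $d_i$ then have nested supports, which is impossible in a cycle.

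Finally, let $a,b,e$ be distinct events, and let $c$ put all clocks in $(0,1)$. Take $u=(a,c)(e,c)$ and $v=(b,c)(e,c)$, with middle letter $(e,c)$. Let $x$ be the $e$-letter with $x_a,x_e\in(0,1)$ and all other clocks equal to $1$. Define $y$ in the same way, with $b$ in place of $a$.

The words $u(e,c)x$ and $v(e,c)y$ are satisfied at times $0.1,\,0.2,\,0.3,\,1$. The spliced words are inconsistent, since $x_a<x_b$ after $u$ and $x_b<x_a$ after $v$. This is a crossing. ∎

With at most two events, $L^{?}$ therefore learns a minimum-state automaton for the given $K$ in time polynomial in its number of states, $K$ and $m$.

The crossing above persists if $e$ has no clock, and Section 5.1 then copies only $e$-letters. Each copy can be supplied by a new event without a clock. Thus, with two clocks and arbitrarily many untracked events, approximating the minimum number of states within some constant factor is NP-hard for every fixed $K\ge1$.

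## 7 Discussions

For delimited contexts in P with arbitrary labellings, and assuming P ≠ NP, a polynomial-time $1$-learner exists exactly when the Myhill–Nerode equality holds. The criterion is unrelated to the size of an automaton for the context. Non-regular energy constraints are tame, whereas the parity of the length is not.

The negative half uses its two conventions. Some freedom in the alphabet is unavoidable, since a finite context over a fixed alphabet has only finitely many targets. End markers serve only to make the words of a crossing or cycle nonempty. We do not classify fixed alphabets, nor unmarked contexts all of whose crossings and cycles involve the empty word.

We have not tried to optimize the polynomial in Theorem 10, and $L^{?}$ has not been implemented. It would also be interesting to find the analogue of tameness for tree automata, where a transition depends on several residuals at once.
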